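# Short Proofs for Debiasing Evaluations in the Only-Bias and Only-Noise Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratings are often tilted by what happened to the rater, such as the grade a student received. Wang, Stelmakh, Wei and Shah describe this bias by a known partial ordering, remove it by regularized least squares, and select the regularization weight $\lambda$ by cross-validation. Their main theorem concerns a Gaussian model with a fixed number of courses and certain group or total orderings. It states that the selected fit approaches the $\lambda=0$ solution when there is no noise, and the $\lambda=\infty$ solution when there is no bias, provided that the relevant value is a candidate.

We give a short, self-contained proof. In the same model without noise, our arguments also cover cross-validation on total orderings with any fixed number of courses. They further show that the $\lambda=0$ estimator has mean squared error at most $\sigma^2/n$ per course for every partial ordering, where $\sigma^2$ is the variance of the bias distribution and $n$ is the class size.

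## 1 Introduction

A student with a high grade tends to rate the instructor generously, and an author with an accepted paper tends to praise the reviews. Averaging such ratings rewards leniency. The organizer of the survey, however, knows the grades or decisions, and so knows which raters are pushed upward more than others.

Wang, Stelmakh, Wei and Shah [1] turn this knowledge into an estimator with a tuning parameter $\lambda$. At $\lambda=0$ it attributes as much of the data as possible to bias, and at $\lambda=\infty$ it is the sample mean. Their main result is that, for common orderings in a Gaussian model, cross-validation recovers the appropriate extreme when only bias or only noise is present. The journal version runs to 120 pages, most of them proofs. We show that a few pages of elementary argument suffice.

### 1.1 Our contributions

We reprove both halves of the cross-validation theorem (Theorems 2 and 3, and Corollary 4), together with the consistency at $\lambda=0$ that it relies on (Theorem 1). Three observations do most of the work.

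- **The bias is a Gaussian vector conditioned on a convex cone.** Without noise, the error at $\lambda=0$ is therefore the difference between a truncated Gaussian vector and its mode. One dilation argument bounds it for all partial orderings at once.
- **Without noise, validation error on a total ordering nearly equals training error.** The selected fit thus has almost no residual. A deterministic monotonicity argument shows that such a fit is consistent. (Group orderings need only Pythagoras' theorem and two blocks of adjacent order statistics.)
- **For group and total orderings, every prediction is monotone within each course.** Without bias, a monotone prediction can compete with the sample mean only if it is nearly zero. One overlap condition then handles both types of ordering.

We use no lemma of [1] without proof. The probabilistic tools are Chebyshev's inequality, the law of large numbers, convergence of sample quantiles, and a Gaussian union bound.

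### 1.2 Related work

The model, the estimator, the algorithm and the main theorem are due to [1], whose proof is the only earlier one we know. We keep its strategy of comparing the selected $\lambda$ with an extremal one. Several elementary ingredients also have counterparts there: shift invariance and centering, the balance of the split, the symmetry of interpolation within a group, and the use of nearby order statistics at a group boundary. Kitch and Shah [2] have since combined regularized isotonic regression with cross-validation for the different problem of learning evaluators' preferences.

On the technical side, the bound on the distance from a strongly log-concave vector to its mode is known. Durmus and Moulines [3, Proposition 1(ii)] state it for smooth densities, and we prove the truncated version by a standard dilation. The weak correlation between noise and monotone sequences underlies risk bounds in isotonic regression [4], and bounds of this kind are also used in [1]. We prove the form we need by summation by parts. Lemma 8 uses the sign-change argument behind Chebyshev's sum inequality.

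## 2 Problem formulation

There are $d$ courses with $n$ students each. We call the members of $\Omega=[d]\times[n]$ *elements*. The ratings are
$$y_{ij}=x_i^*+b_{ij}+z_{ij},$$
where $x^*\in\mathbb R^d$ is the unknown quality, $b$ is the bias and $z$ is the noise.

A partial ordering $\mathcal O$ of $\Omega$ is known. A vector $h$ indexed by a subset of $\Omega$ *obeys* $\mathcal O$ if $h_u\le h_v$ whenever $u$ precedes $v$. The bias obeys $\mathcal O$. We write $\mathcal L$ for the set of total orderings that extend $\mathcal O$.

**Notation.** We identify $x\in\mathbb R^d$ with the vector that equals $x_i$ on every element of course $i$. For $S\subseteq\Omega$, let $S_i$ be the part of $S$ in course $i$, and put
$$\operatorname{avg}_S f=\frac1{|S|}\sum_{u\in S}f_u,\qquad \langle f,g\rangle_S=\operatorname{avg}_S(fg),\qquad \|f\|_S^2=\langle f,f\rangle_S .$$
If all the $S_i$ have the same size, then $\|x\|_S^2=\|x\|_2^2/d$.

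## 3 The estimator

This section recalls the method of [1]. For $0\le\lambda<\infty$, the *fit on $S$* is the pair $(\hat x,\hat b)$ that minimizes
$$\|y-x-h\|_S^2+\lambda\|h\|_S^2\qquad\text{over }x\in\mathbb R^d\text{ and }h\in\mathbb R^S\text{ obeying }\mathcal O. \tag{1}$$
Among minimizers, the one with the smallest $\|h\|_S$ is taken. We write $\hat x_\Omega^{(\lambda)}$ for the estimate from all the data.

### 3.1 The two extremal choices of $\lambda$

At $\lambda=0$, the size of $h$ matters only through the tie-breaking rule. At $\lambda=\infty$, the fit is defined as the limit of the fits as $\lambda\to\infty$. Optimality in $x$ gives
$$\hat x_i=\operatorname{avg}_{S_i}(y-\hat b), \tag{2}$$
and comparison with $(x,h)=(0,0)$ gives $\lambda\|\hat b\|_S^2\le\|y\|_S^2$. So in the limit $\hat b=0$, and $\hat x$ is the vector of sample means.

### 3.2 The cross-validation algorithm

The algorithm receives a finite candidate set $\Lambda\subseteq[0,\infty]$. Its internal randomness is independent of the data.

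**Data-splitting step.** Draw $\pi_0$ uniformly from $\mathcal L$. List each course in the order $\pi_0$, and pair its first element with its second, its third with its fourth, and so on. Independent fair coins send one member of each pair to the training set $T$ and the other to the validation set $V$. If $n$ is odd, the last element of each course goes to $V$.

**Validation step.** Given $h\in\mathbb R^T$ and $\pi\in\mathcal L$, assign to each $v\in V$ the value of $h$ at the training element nearest to $v$ in $\pi$. If two are equally near, use the mean of their values. Let $Jh\in\mathbb R^V$ be the average of these assignments over $\pi\in\mathcal L$.

For each $\lambda\in\Lambda$, let $(\hat x^{(\lambda)},\hat b^{(\lambda)})$ be the fit on $T$. Its prediction and validation error are
$$f^{(\lambda)}=\hat x^{(\lambda)}+J\hat b^{(\lambda)},\qquad e(\lambda)=\|y-f^{(\lambda)}\|_V^2 .$$
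Let $\lambda_{\rm cv}$ be any minimizer of $e$ over $\Lambda$. We write $\hat x^{\rm cv}$, $\hat b^{\rm cv}$ and $f^{\rm cv}$ for the training fit and prediction at $\lambda_{\rm cv}$.

## 4 Theoretical guarantees

### 4.1 Preliminaries

We work under the assumptions of [1].

- **(A1) Noise.** The entries of $z$ are i.i.d. $\mathcal N(0,\eta^2)$.
- **(A2) Bias.** A sample of $dn$ i.i.d. $\mathcal N(0,\sigma^2)$ values is placed in increasing order along an independent, uniformly random member of $\mathcal L$.
- **(A3) Asymptotics.** The quantities $d$, $\sigma$ and $\eta$ stay fixed as $n$ grows.

A *group ordering* is given by a partition $G_1,\dots,G_r$ of $\Omega$, with $u$ preceding $v$ exactly when $u$ lies in an earlier group. A total ordering is a group ordering whose groups are singletons. For a constant $c>0$, the following conditions come from [1].

- *All $c$-fraction:* every group contains at least $cn$ elements of every course.
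- *Single $c$-fraction:* some group contains at least $cn$ elements of every course.
- *$c$-fraction interleaving:* the ordering is total, and at least $cn$ pairs of adjacent elements come from different courses.

We add one more.

- *$c$-overlap:* for some $k$, every course has at least $cn$ elements in $G_1\cup\dots\cup G_k$ and at least $cn$ elements in $G_k\cup\dots\cup G_r$.

### 4.2 $\lambda=0$ is consistent for every ordering when there is only bias

**Theorem 1.** *Assume (A2) and no noise. For all $d$, $n$ and $x^*$, and every partial ordering,*
$$\mathbb E\,\frac1d\big\|\hat x_\Omega^{(0)}-x^*\big\|_2^2\le\frac{\sigma^2}{n}.$$

The proof is in Appendix A.2. The empty ordering attains equality. In [1], consistency is proved separately for particular classes of group and total orderings.

### 4.3 Cross-validation recovers both extremes

**Theorem 2 (only bias).** *Assume (A1)–(A3), $\eta=0$ and $0\in\Lambda$. Let $\mathcal O$ be*

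*(a) a group ordering with the all $c$-fraction property, or*

*(b) any total ordering.*

*For all $\epsilon,\delta>0$ there is $n_0=n_0(\epsilon,\delta,c,d,\sigma)$ such that, for all $n\ge n_0$ and all $x^*$,*
$$\mathbb P\big(\|\hat x^{\rm cv}-x^*\|_2<\epsilon\big)\ge1-\delta .$$

The proof is in Appendix A.3. Part (b) is proved in [1] for $d=2$.

**Theorem 3 (only noise).** *Assume (A1)–(A3), $\sigma=0$ and $\infty\in\Lambda$. Let $\mathcal O$ be*

*(a) a group ordering with the single $c$-fraction property, or*

*(b) a total ordering with $c$-fraction interleaving and $d=2$, or*

*(c) any group ordering with $c$-overlap.*

*For every $\delta>0$ there are $C$ and $n_0$, depending only on $\delta,c,d,\eta$, such that for all $n\ge n_0$ and all $x^*$,*
$$\mathbb P\Big(\|\hat x^{\rm cv}-x^*\|_2\le \frac{C\log n}{\sqrt n}\Big)\ge1-\delta .$$

The proof is in Appendix A.4. The corresponding statement in [1] is consistency in cases (a) and (b).

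Theorem 1 shows that $\hat x^{(0)}_\Omega$ is consistent without noise, and the sample mean $\hat x^{(\infty)}_\Omega$ is consistent without bias. The triangle inequality now gives the main theorem in its two-extremes form.

**Corollary 4.** *Under the hypotheses of Theorem 2, $\hat x^{\rm cv}-\hat x_\Omega^{(0)}\to0$ in probability. Under those of Theorem 3, $\hat x^{\rm cv}-\hat x_\Omega^{(\infty)}\to0$ in probability.*

## 5 Discussion

The proofs never determine which $\lambda$ is selected. They use a few properties shared by all fits, together with one comparison of validation errors. This is why the bounds depend neither on the size of $\Lambda$ nor on how ties in $e$ are resolved.

The cross-validation guarantees concern the fit that the algorithm computes and selects. We do not analyze a further refit on all the data, or the setting in which bias and noise are both present.

## Appendix A: Proofs

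### A.1 Preliminaries

Adding a vector $a\in\mathbb R^d$ to $y$ adds $a$ to every $\hat x$, and changes neither $\hat b$ nor $e$. We therefore **assume $x^*=0$**. If $\sigma=\eta=0$, then every fit is zero, so we also assume that exactly one of $\sigma,\eta$ is positive. The entries of $y$ are then a rearranged i.i.d. centered Gaussian sample, so
$$\operatorname{avg}_\Omega y=O_P(n^{-1/2}),\qquad M:=\|y\|_\infty=O_P(\sqrt{\log n}).$$

Limits are taken along an arbitrary sequence of admissible instances with $n\to\infty$. This gives the uniformity claimed in Theorems 2 and 3.

**Lemma 5 (the fit).** *Let $(\hat x,\hat b)$ be the fit on $S\in\{T,\Omega\}$ at any $\lambda\in[0,\infty]$.*

*(i) $\frac1d\sum_i\hat x_i=\operatorname{avg}_S y$.*

*(ii) $\|\hat b\|_\infty\le\|y-\hat x\|_\infty$.*

*(iii) If $y$ obeys $\mathcal O$, then $\|\hat b\|_S\le\|y\|_S$ and $\|\hat x\|_S\le2\|y\|_S$. If also $\lambda=0$, then $\hat x+\hat b=y$ on $S$.*

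*Proof.* The case $\lambda=\infty$ is immediate, so let $\lambda$ be finite.

(i) The pair $(\hat x+t,\hat b-t)$ is feasible and has the same residual for every real $t$. Hence $t=0$ minimizes $\|\hat b-t\|_S$, which means $\operatorname{avg}_S\hat b=0$. Now average (2) over $i$.

(ii) Clip $\hat b$ at $\pm\|y-\hat x\|_\infty$. This preserves the ordering and does not increase the residual. If it changed $\hat b$, it would strictly reduce $\|\hat b\|_S$, contradicting the definition of the fit.

(iii) Comparison with the feasible pair $(0,y)$, whose residual is zero, gives the first and last claims. By (2), $\|\hat x\|_S\le\|y-\hat b\|_S\le 2\|y\|_S$. ∎

**Lemma 6 (the split).**

*(i) Among any $m$ consecutive elements in the list of one course, each of $T$ and $V$ contains at least $m/2-1$.*

*(ii) If $g\in\mathbb R^\Omega$ is a function of $y$, then $\operatorname{avg}_Tg-\operatorname{avg}_\Omega g=O_P(\|g\|_\infty/\sqrt n)$.*

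*Proof.* (i) All but at most two of these elements form complete pairs.

(ii) Given $y$ and $\pi_0$, the quantity $\operatorname{avg}_Tg$ is an average of independent terms, with variance at most $\|g\|_\infty^2/|T|$. Its mean is the average of $g$ over the paired elements, which is within $2\|g\|_\infty/n$ of $\operatorname{avg}_\Omega g$. Apply Chebyshev's inequality. ∎

Lemmas 5(i) and 6(ii) give, simultaneously for all $\lambda$,
$$\|\hat x^{(\lambda)}\|_\infty\le\max_{i,j}\big(\hat x^{(\lambda)}_i-\hat x^{(\lambda)}_j\big)+O_P\big(\sqrt{(\log n)/n}\big). \tag{3}$$
So it is enough to show that the coordinates of an estimate are close to one another.

**Lemma 7 (the interpolation).** *Let $\mathcal O$ be a group ordering, and let $h\in\mathbb R^T$ obey it. Define $\bar h\in\mathbb R^T$ by replacing $h$ on each nonempty $G_k\cap T$ with its average $\bar h_k$ there.*

*(i) $Jh$ is constant on each $G_k\cap V$.*

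*(ii) The vector equal to $\bar h$ on $T$ and to $Jh$ on $V$ obeys $\mathcal O$.*

*(iii) If $t_k=|G_k\cap T|\ge1$, then $|(Jh)_v-\bar h_k|\le4\|h\|_\infty/(t_k+1)$ for all $v\in G_k\cap V$.*

*Proof.* A uniform $\pi\in\mathcal L$ shuffles each group uniformly. Symmetry among the validation elements of a group gives (i). Symmetry among its training elements gives $Jh=J\bar h$.

The vector $\bar h$ is nondecreasing along every $\pi\in\mathcal L$, and filling in a nondecreasing sequence by nearest neighbors keeps it nondecreasing. Averaging over $\pi$ gives (ii).

Except with probability $2/(t_k+1)$, the element $v$ lies between two training elements of $G_k$. In that case interpolating $\bar h$ assigns it the value $\bar h_k$. This gives (iii). ∎

### A.2 Proof of Theorem 1

**Step 1: The error is the displacement from a mode.** Let $K\subseteq\mathbb R^\Omega$ be the closed convex cone of vectors that obey $\mathcal O$. Up to null sets, $K$ is the disjoint union of the cones of the total orderings in $\mathcal L$, and these all have the same Gaussian measure. So (A2) says exactly that $b$ is $\mathcal N(0,\sigma^2I)$ conditioned on $K$.

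Write $b=X+w$, where $X\in\mathbb R^d$ is the vector of course means. Before conditioning on $K$, the vector $X$ is $\mathcal N(0,\frac{\sigma^2}{n}I_d)$ and independent of $w$. Hence under (A2), given $w$, it has density proportional to $\varphi(a)=\exp(-n\|a\|_2^2/2\sigma^2)$ on the closed convex set
$$D=\{a\in\mathbb R^d:a+w\in K\}.$$
This set has positive volume almost surely.

Since $y=b$, the feasible pairs in (1) with zero residual are $(X-a,\ a+w)$ for $a\in D$. We have $\|a+w\|_\Omega^2=\|a\|_\Omega^2+\|w\|_\Omega^2$, so the tie-breaking rule selects the point $p\in D$ nearest the origin. Thus
$$\hat x_\Omega^{(0)}=X-p .$$

**Step 2: Dilation.** The set $D-p$ is convex and contains $0$. Therefore
$$t^d\int_{D-p}\varphi(p+ta)\,da=\int_{t(D-p)}\varphi(p+a)\,da$$
is nondecreasing in $t>0$. Gaussian decay allows us to differentiate the left side under the integral. Its logarithmic derivative at $t=1$ is
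$$d-\frac n{\sigma^2}\,\mathbb E\big[X\cdot(X-p)\mid w\big]\ge0 .$$
Since $p$ is the projection of $0$ onto $D$, we have $p\cdot(X-p)\ge0$, and so $\|X-p\|_2^2\le X\cdot(X-p)$. It follows that $\mathbb E\|X-p\|_2^2\le d\sigma^2/n$. ∎

### A.3 Proof of Theorem 2

Throughout this section, $y=b$.

#### A.3.1 Proof of part (a)

Call the sets $G_k\cap T_i$ and $G_k\cap V_i$ *cells*. There are at most $2d/c$ of them. By Lemma 6(i), each has at least $cn/3$ elements when $n$ is large.

Given the split and the sorted sample in (A2), each group receives a fixed block of order statistics in uniformly random order. Put $m_k=\operatorname{avg}_{G_k}b$. The average of $b$ over a cell of $G_k$ is the mean of a sample drawn without replacement. Its conditional expectation is $m_k$ and its conditional variance is at most $3M^2/(cn)$. Hence
$$\text{the average of $b$ over each cell of $G_k$ is }m_k+o_P(1). \tag{4}$$

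**Step 1: The training fit at $\lambda=0$ is consistent.** By Lemma 5(iii), $\hat b^{(0)}=b-\hat x^{(0)}$ on $T$. If $r=1$, there are no constraints, so the tie-breaking rule makes $\hat x^{(0)}$ the vector of training means. Then (3) and (4) give $\hat x^{(0)}=o_P(1)$.

Now let $r\ge2$ and $s=\lceil\sqrt n\rceil$. Consider the $s$ largest biases in $G_1$ and the $s$ smallest in $G_2$. These are $2s$ consecutive order statistics around the quantile level $|G_1|/(dn)\in[c,1-c]$. Gaussian sample quantiles converge uniformly on compact subsets of $(0,1)$ to a continuous function. So these $2s$ values lie within $o_P(1)$ of one another.

A given training cell of $G_1$ or $G_2$ misses all of them with probability at most $(1-c/(3d))^s\to0$. With probability tending to one, for all courses $i,j$ we can therefore choose $u\in G_1\cap T_i$ and $v\in G_2\cap T_j$ carrying such values. The constraint $\hat b_u^{(0)}\le\hat b^{(0)}_v$ reads
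$$\hat x^{(0)}_j-\hat x^{(0)}_i\le b_v-b_u=o_P(1).$$
By (3), $\hat x^{(0)}=o_P(1)$.

**Step 2: Comparing validation errors.** By Step 1 and (4), the average of $\hat b^{(0)}$ on $G_k\cap T$ is $m_k+o_P(1)$. Also $\|\hat b^{(0)}\|_\infty\le M+o_P(1)$. Lemma 7(iii) then gives $f^{(0)}=m_k+o_P(1)$ uniformly on $G_k\cap V$.

Define $g\in\mathbb R^V$ by replacing $b$ with its average on each validation cell. By (4), $\|g-f^{(0)}\|_V=o_P(1)$. Every $f^{(\lambda)}$ is constant on cells by Lemma 7(i), so
$$e(\lambda)=\|b-g\|_V^2+\|g-f^{(\lambda)}\|_V^2 .$$
Thus $e(\lambda_{\rm cv})\le e(0)$ implies $\|g-f^{\rm cv}\|_V=o_P(1)$.

Let $\beta$ be the value of $J\hat b^{\rm cv}$ on $G_1\cap V$. Each cell $G_1\cap V_i$ makes up at least a fraction $c/(3d)$ of $V$. Hence $\hat x_i^{\rm cv}+\beta=m_1+o_P(1)$ for every $i$, and (3) completes the proof. ∎

#### A.3.2 Proof of part (b)

We begin with a deterministic lemma. If $b$ has no gaps and $b-x$ is nearly nondecreasing, then $x$ can essentially only jump downward along the ordering. Subtracting such an $x$ from a centered $b$ increases the norm, which a fit is not allowed to do.

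**Lemma 8.** *Consider a sequence of totally ordered training sets $T$ with $n\to\infty$, nondecreasing vectors $b,h\in\mathbb R^T$, and vectors $x\in\mathbb R^d$. Suppose that*

*(i) $\|b\|_T$ is bounded and $\operatorname{avg}_Tb\to0$;*

*(ii) for each nonempty open interval, the fraction of entries of $b$ in it has positive lower limit;*

*(iii) $\|h\|_T\le\|b\|_T$ and $\|b-x-h\|_T\to0$.*

*Then $x\to0$.*

*Proof.* By (i) and (iii), $x$ is bounded. Pass to a subsequence along which $x\to a$. We must show that $a=0$.

Put $\rho=b-a-h$, so that $\|\rho\|_T\to0$. Choose $\gamma>0$ such that any two distinct values among $a_1,\dots,a_d$ differ by more than $3\gamma$. Fix $R>0$ and let
$$A=\{u\in T:\ |\rho_u|<\gamma,\ |b_u|\le R\}.$$

Cut $[-R,R]$ into finitely many intervals of positive length less than $\gamma/2$. Only $o(n)$ elements have $|\rho_u|\ge\gamma$. So by (ii), for large $n$ each interval contains $b_u$ for some $u\in A$. Consequently, if $v$ is the successor of $u$ within $A$, then $b_v-b_u<\gamma$, and
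$$a_v-a_u=(b_v-b_u)-(h_v-h_u)-(\rho_v-\rho_u)<3\gamma .$$
By the choice of $\gamma$, this forces $a_v\le a_u$. Thus $a$ is nonincreasing along $A$.

Let $\tau$ be the value of $a$ at the first element of $A$ where $b\ge0$. Then $b_u(a_u-\tau)\le0$ for all $u\in A$. Outside $A$ we have $|b_u|\le b_u^2/R+R\,\mathbf 1\{|\rho_u|\ge\gamma\}$. Therefore
$$\langle b,a\rangle_T=\tau\operatorname{avg}_Tb+\langle b,a-\tau\rangle_T\le \frac{2\|a\|_\infty\|b\|_T^2}{R}+o(1).$$
Since $R$ is arbitrary, $\limsup\langle b,a\rangle_T\le0$.

On the other hand, (iii) gives $\|b-a\|_T\le\|b\|_T+o(1)$. Squaring yields $\|a\|_2^2/d\le2\langle b,a\rangle_T+o(1)$. Hence $a=0$. ∎

**Step 1: The selected fit has a small training residual.** Fix any $\lambda$. Let $h$ equal $\hat b^{(\lambda)}$ on $T$ and $J\hat b^{(\lambda)}$ on $V$, and put $\rho=b-\hat x^{(\lambda)}-h$.

The groups are singletons, so $h$ is nondecreasing by Lemma 7(ii). By Lemma 5(ii) and (iii), all entries of $\hat x^{(\lambda)}$, $h$ and $\rho$ are $O(M)$. The implied constants in this step depend only on $d$.

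Along one course, $\hat x^{(\lambda)}$ is constant while $b$ and $h$ are monotone. So the total variation of $\rho$ along the course is $O(M)$, and that of $\rho^2$ is $O(M^2)$. Summing over the pairs of the split and the at most $d$ unpaired elements gives
$$\Big|\sum_{v\in V}\rho_v^2-\sum_{u\in T}\rho_u^2\Big|=O(M^2).$$
Since $0\le|V|-|T|\le d$, we obtain, uniformly in $\lambda$,
$$e(\lambda)=\|b-\hat x^{(\lambda)}-\hat b^{(\lambda)}\|_T^2+O(M^2/n).$$
The training residual is zero at $\lambda=0$. Hence $e(\lambda_{\rm cv})\le e(0)$ implies
$$\|b-\hat x^{\rm cv}-\hat b^{\rm cv}\|_T^2=O(M^2/n)=o_P(1). \tag{5}$$

**Step 2: Applying Lemma 8.** By the law of large numbers and Lemma 6(ii), the following hold in probability:

- $\|b\|_\Omega^2\to\sigma^2$ and $\operatorname{avg}_Tb\to0$;
- for every open interval $I$ with rational endpoints, $\operatorname{avg}_T\mathbf 1\{b\in I\}$ tends to the $\mathcal N(0,\sigma^2)$ measure of $I$.

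Together with (5), these are countably many limits. Realize all instances on one probability space. Every subsequence then has a further subsequence along which all these limits hold almost surely.

We also have $\|b\|_T^2\le3\|b\|_\Omega^2$, and $\|\hat b^{\rm cv}\|_T\le\|b\|_T$ by Lemma 5(iii). So Lemma 8 gives $\hat x^{\rm cv}\to0$ almost surely along that further subsequence. Hence $\hat x^{\rm cv}\to0$ in probability. ∎

### A.4 Proof of Theorem 3

Throughout this section, $y=z$.

Case (a) is contained in case (c). In case (b), let $m\ge cn$ be the number of adjacent pairs that come from different courses. Choose an element such that the initial segment ending at it and the final segment starting at it each contain at least $\lfloor m/2\rfloor$ of these pairs. Each pair contains an element of each of the two courses, and each element lies in at most two pairs. So the ordering has $(c/5)$-overlap for large $n$. It remains to prove case (c).

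**Step 1: Noise is nearly orthogonal to monotone vectors.** Condition on $\pi_0$ and the split, and list each $V_i$ in the order $\pi_0$. Let $L$ be the maximum of $|\sum_{v\in I}z_v|/\sqrt{|I|}$ over all intervals $I$ of these lists. There are at most $dn^2$ intervals, and each normalized sum is $\mathcal N(0,\eta^2)$. A union bound gives $L=O_P(\sqrt{\log n})$.

Suppose that $g_1\ge\dots\ge g_\ell\ge0$ along one list, read in either direction, and put $g_{\ell+1}=0$. Summation by parts gives
$$\Big|\sum_tz_tg_t\Big|\le L\sum_t(g_t-g_{t+1})\sqrt t=L\sum_tg_t\big(\sqrt t-\sqrt{t-1}\big)\le L\sqrt{1+\log n}\,\Big(\sum_tg_t^2\Big)^{1/2}.$$
The last step uses $\sqrt t-\sqrt{t-1}\le t^{-1/2}$ and the Cauchy–Schwarz inequality.

Now let $g\in\mathbb R^V$ be nondecreasing along each list. Apply this bound to its positive and negative parts in each course, and combine the $2d$ terms by Cauchy–Schwarz. Since $|V|\ge dn/2$, we get, simultaneously for all such $g$,
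$$|\langle z,g\rangle_V|\le\kappa\|g\|_V,\qquad \kappa=2L\sqrt{\frac{1+\log n}{n}}=O_P\Big(\frac{\log n}{\sqrt n}\Big). \tag{6}$$

**Step 2: The selected prediction is small.** The prediction $f^{(\infty)}$ is the vector of training means, so $\|f^{(\infty)}\|_V=O_P(n^{-1/2})$. By Lemma 7(i) and (ii), the vector $g=f^{\rm cv}-f^{(\infty)}$ is nondecreasing along each list. Expanding $e(\lambda_{\rm cv})\le e(\infty)$ and using (6) gives
$$\|g\|_V^2\le2\langle z-f^{(\infty)},g\rangle_V\le2\big(\kappa+\|f^{(\infty)}\|_V\big)\|g\|_V .$$
Hence $\|f^{\rm cv}\|_V=O_P(\log n/\sqrt n)$.

**Step 3: From prediction to estimation.** Let $k$ be as in the overlap condition, and put
$$V^-=V\cap(G_1\cup\dots\cup G_k),\qquad V^+=V\cap(G_k\cup\dots\cup G_r).$$
By Lemma 6(i), each of these sets contains at least $cn/3$ elements of every course when $n$ is large. By Lemma 7(i) and (ii), there is a number $\tau$ with $J\hat b^{\rm cv}\le\tau$ on $V^-$ and $J\hat b^{\rm cv}\ge\tau$ on $V^+$.

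Thus $f^{\rm cv}\le\hat x_i^{\rm cv}+\tau$ on $V_i^-$, and $f^{\rm cv}\ge\hat x_i^{\rm cv}+\tau$ on $V_i^+$. Depending on the sign of $\hat x_i^{\rm cv}+\tau$, we have $|f^{\rm cv}|\ge|\hat x_i^{\rm cv}+\tau|$ throughout one of these two sets. Therefore
$$|\hat x_i^{\rm cv}+\tau|\le\sqrt{3d/c}\;\|f^{\rm cv}\|_V\qquad\text{for every } i .$$
Step 2 and (3) now give $\|\hat x^{\rm cv}\|_2=O_P(\log n/\sqrt n)$. ∎
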